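# Forecasting Profile Entropy: Tight Limits on Predicting Learnability and Compressibility from a Smaller Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The profile entropy of $n$ draws from a discrete distribution governs the cost of storing their frequency multiset and bounds the excess loss of learning from them. We determine how well it can be predicted from $m\le n$ draws, up to logarithmic factors and for all sample and alphabet sizes. Specifically, we a) disprove an extrapolation inequality of Hao and Orlitsky that would yield ratio error $(n/m)^{1/4}$, and show that no predictor is this accurate; b) give a near-linear-time forecast, with a matching lower bound at every entropy level; c) find the sample complexity of testing whether the profile entropy is small or large, whose exponent has infinitely many jump discontinuities; d) compute the minimax ratio error, which passes through infinitely many phases.

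## 1 Introduction

Adaptive guarantees tie the performance of an algorithm to the complexity of its data. They become useful for planning when that complexity can be measured before most of the data are collected.

Take a practitioner who holds a pilot sample and is considering a much larger one. She would like to know how well a distribution could be learned from the large sample, and how much space its frequency statistics would occupy. Hao and Orlitsky [HO20] showed that one quantity, the *profile entropy*, bears on both questions. They also proposed to forecast it from the pilot sample, using an inequality stating that it grows at most like the square root of the sample size.

We show that this inequality is false, and that no other method recovers the accuracy it promises. We then find the best possible accuracy. It depends on which orders of repetition (pairs, triples, and so on) a simple distribution can imitate. These orders are integers, and the sample complexity is discontinuous as a result.

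### 1.1 Profile Entropy and Its Prediction

Let $p$ be a distribution over an alphabet of size $k\le\infty$. The *multiplicity* of a symbol in a sample is its number of occurrences. The *profile* $\Phi^n$ of $n$ i.i.d. draws is the multiset of nonzero multiplicities, and the *profile dimension* $\mathcal D_n$ is the number of distinct values in it. Our target is
$$h_n=h_n(p):=1+H(\Phi^n),$$
where adding one makes multiplicative approximation meaningful. The learner knows $n$ and $k$, and observes $m\le n$ draws. Throughout,
$$t:=n/m .$$
Logarithms are natural, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$.

We study two tasks. A *test* must decide between $h_n\le a$ and $h_n\ge b$. A *predictor* with *ratio error* $\rho$ must output a number in $[h_n/\rho,\rho h_n]$. Both may be randomized, and both must succeed with probability at least $2/3$ for every distribution to which the requirement applies.

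Profile entropy has a combinatorial proxy. Call $((j-1)^2,j^2]$ the $j$-th *cell*. For a family $x=(x_i)$ of nonnegative numbers, let $c_j(x)$ count its entries in cell $j$, and define
$$S^{(t)}(x):=\sum_{j\ge1}\min\{c_j(x),\,tj\},\qquad S(x):=S^{(1)}(x),\qquad S_n(p):=S(np).$$
The positive integer $S_n(p)$ is a logarithm-free version of the quantity $H^{\mathcal S}_n(p)$ of [HO19, HO20]. Lemma 2 shows that $h_n=\tilde\Theta(S_n)$.

### 1.2 Applications and Prior Works

**Learnability and storage.** By the source coding theorem, $H(\Phi^n)$ is the limit of lossless profile compression. The estimator of [HO19] has KL loss within $\tilde O(h_n/n)$ of the best natural estimator, and [HO20] bounds the sample overhead of profile maximum likelihood by $\tilde O(h_n)$. Later work sharpened the worst-case analysis of that estimator [HS21] and established its limits [Han21]. Forecasting $h_n$ is therefore an instance of learnability estimation in the sense of [KV18].

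The closest earlier results are Theorems 9 and 10 of [HO20], discussed in Section 2.1. We know of no other upper bound for this forecasting problem, and of no lower bound.

**Extrapolating a sample.** The classical extrapolation target is the number of distinct *symbols* [GT56]. It can be predicted with small normalized additive error for $t$ up to order $\log m$ [OSW16, VV16]; see [Eri26] for recent work. For counting the distinct values in a table from a sample of its rows, the optimal ratio error has order $\sqrt t$ [CCMN00]. Profile entropy instead measures the number of distinct *frequencies*. It is not additive over symbols, and these results do not determine its behavior.

**Techniques.** Our lower bound uses moment matching, as developed in [RRSS09, Val11, WY19] and localized in [HJW18]. Counting repetitions of a fixed order is also standard, for example for Rényi entropy [AOST17]. The new requirement is that one of the two matched distributions have low profile entropy. We meet it by interpolating at two widely separated scales, which lets different orders of repetition be imitated by different mechanisms.

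## 2 New Results

All proofs appear in the appendices. We assume $n\ge3$ and write $\Lambda:=C_0\log^4n$ for a sufficiently large absolute constant $C_0$.

### 2.1 Growth of Profile Entropy

Let $p_{I_j}$ count the probabilities in $I_j=((j-1)^2,j^2]\cdot(\log n)/n$, so that $H_n^{\mathcal S}(p)=\sum_j\min\{p_{I_j},j\log n\}$. Theorems 9 and 10 of [HO20] assert that for large $m\le n$,
$$H_m^{\mathcal S}(p)\le H_n^{\mathcal S}(p)\le\sqrt{\frac{n\log n}{m\log m}}\;H_m^{\mathcal S}(p).$$
Since $\mathcal D_m$ approximates $H_m^{\mathcal S}$, this would give a predictor with ratio error $\tilde O(t^{1/4})$.

The right inequality fails. Take $n=m^2$ and $p_i=i/(m(2m+1))$ for $1\le i\le2m$. All probabilities are below $1/m$, so $H_m^{\mathcal S}(p)=\log m$. They are spaced at least $1/(3n)$ apart, so at sample size $n$ we have $p_{I_j}\le6j\log n$ for every $j$. Hence $H_n^{\mathcal S}(p)\ge m/3$, while the asserted bound is $\sqrt{2m}\log m$. The correct growth factor is linear.

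**Theorem 1 (Growth).** *For all $m\le n$ and all $p$,*
$$\tfrac12S_m(p)\le S_n(p)\le\min\{6t\,S_m(p),\ 5\sqrt n\}.$$
*For every integer $b$ with $t\le b\le\sqrt n$, some distribution on $b+1$ symbols has $S_m\le5b/t$ and $S_n\ge b/2$.*

This limits only forecasts based on the value of $S_m$. The remaining results concern arbitrary uses of the sample.

### 2.2 Optimal Forecasts

For $a\ge1$ and integers $r\ge1$, define
$$B_r(a):=\max\Big\{a\,t^r,\ \min\{n,ka^2\}\,a^{2r-2}\Big\}^{1/(r+1)},$$
$$B(a):=\min\Big\{k,\ \sqrt n,\ \max\{t,a\sqrt t\},\ \inf_{r\ge1}B_r(a)\Big\}.$$
We show that $B(a)$ is the largest profile entropy that can pass for $a$ in a sample of size $m$.

Let $N=(N_i)$ be the observed multiplicities, let $F_r$ be the number of symbols seen at least $r$ times, and put $L:=\lceil4\log n\rceil$. Set
$$U_r:=F_r+\big(t^r(1+F_r)\big)^{1/(r+1)},\qquad U_\infty:=t+S^{(t)}(N).$$
Our forecast, computable in time $\tilde O(m)$, is
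$$U:=\min\Big\{k,\ \sqrt n,\ U_\infty,\ \min_{1\le r\le\min\{L,m\}}U_r\Big\}.$$

**Theorem 2 (Forecast).** *For all $m\le n$, $k$, and $p$, with probability at least $1-1/n$,*
$$h_n/\Lambda\le U\le\Lambda\,B(h_n).$$

**Theorem 3 (Matching lower bound).** *For all $m\le n$, $k$, and $a\ge1$, no test with $m$ draws distinguishes $h_n\le\Lambda a$ from $h_n\ge B(a)/\Lambda$.*

Three comments follow.

1. Thresholding $U$ distinguishes $h_n\le a$ from $h_n>\Lambda^2B(a)$. A single statistic is therefore optimal, up to logarithmic factors, at every level $a$.
2. The lower bound covers all tests, regardless of their running time or use of labels.
3. The formula has a simple interpretation. To have $h_n\approx b\le t$, it suffices to include $b$ symbols with probabilities $1/n,\dots,b/n$. They produce about $b(b/t)^r$ repetitions of order $r$ in the small sample. A distribution with $h_n\approx a$ has two cheap sources of such repetitions. It can use $a$ frequent symbols. It can also use a flat layer of probability $a^2/n$ per symbol, which supplies $\min\{m,ka^2/t\}(a^2/t)^{r-1}$ of them. The inequality $b>B_r(a)$ says that both sources fall short.

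### 2.3 Testing Profile Entropy

Inverting $B$ gives the sample complexity of testing.

**Theorem 4 (Sample complexity).** *Let $k\ge n$ and fix $0<\alpha<\beta<1/2$. Let $m^\star$ be the least number of draws that distinguishes $h_n\le n^\alpha$ from $h_n\ge n^\beta$.*

- *If $\beta<2\alpha$, then $m^\star=\tilde\Theta\big(n^{1-2(\beta-\alpha)}\big)$.*
- *If $\beta>2\alpha$ and $\theta:=(1-2\beta)/(\beta-2\alpha)$ is not an integer, then*
$$m^\star=\tilde\Theta\big(n^{1-\beta-(\beta-\alpha)/r}\big),\qquad r:=1+\lceil\theta\rceil .$$

The exponent jumps whenever $\theta$ crosses an integer. For each $\alpha<1/4$, this happens infinitely often as $\beta$ decreases to $2\alpha$. For example, with $\alpha=0.01$, the exponent drops from $0.55$ to $0.495$ as $\beta$ increases through $0.34$. At that point a flat layer can no longer supply enough repeated pairs, so the test no longer has to wait for triples.

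### 2.4 Minimax Ratio Error

Let $\rho^\star$ be the infimum of the ratio errors achievable with $m$ draws.

**Theorem 5 (Ratio error).** *For all $m\le n$ and $k$, we have $\rho^\star=\tilde\Theta(\sqrt G)$, where $G:=\sup_{a\ge1}B(a)/a$. The predictor $U/\sqrt G$ attains this rate. If $k\ge n$, then $G=\sup_{r\ge2}G_r$, where*
$$G_r=\begin{cases}\min\big\{t^{r/(r+1)},\ n^{1/r}\big\}&r=2,3,4,\\[3pt]\min\big\{t^{r/(r+1)},\ (nt^{r-4})^{r/(2r^2-3r-4)}\big\}&r\ge5.\end{cases}$$

For $k\ge n$, the first phases are as follows.

| Range of $n$ | $\rho^\star$, up to logarithmic factors |
|---|---|
| $n\ge m^4$ | $n^{1/4}$ |
| $m^2\le n\le m^4$ | $t^{1/3}$ |
| $m^{9/5}\le n\le m^2$ | $n^{1/6}$ |
| $m^{3/2}\le n\le m^{9/5}$ | $t^{3/8}$ |
| $m^{16/11}\le n\le m^{3/2}$ | $n^{1/8}$ |
| $m^{99/74}\le n\le m^{16/11}$ | $t^{2/5}$ |
| $m^{25/19}\le n\le m^{99/74}$ | $(nt)^{5/62}$ |

Three comments follow.

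1. The list does not end. With $n=m^{1+\tau}$, the exponent has a corner at $\tau_r=(r+1)/(r^2-r-1)$ for every $r\ge2$.
2. For every fixed $\tau>0$, the error exceeds $t^{1/4}$ by a polynomial factor. As $\tau\to0$, it becomes $t^{1/2-o(1)}$.
3. More data need not help. Enlarging the pilot sample from $n^{1/2}$ to $n^{5/9}$ leaves the error at $\tilde\Theta(n^{1/6})$.

## 3 Extension and Conclusion

### 3.1 Profile Dimension

By Lemma 2, $\mathcal D_n=\tilde\Theta(h_n)$ with probability $1-O(1/n)$. Thus, at confidence $3/4$ and for large $n$, Theorem 5 also gives the optimal ratio error for predicting the number of distinct frequencies in $n$ draws. This holds whether or not those draws include the $m$ observed ones.

### 3.2 Concluding Remarks

The forecasts proposed in [HO20] are possible, but only with the accuracy described by $B$. We have not optimized the logarithmic factors. Our lower bound concerns profile entropy itself, and hence the compression cost and the *guarantees* quoted in Section 1.2. It does not address predicting the realized loss of a particular estimator.

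---

**Organization of the appendices.** Appendix A relates cell counts to profile entropy. Appendices B and C prove the two main bounds, and Appendix D derives their consequences. The letter $C$ denotes absolute constants that may change between occurrences. We assume $n$ exceeds an absolute constant, since otherwise Theorems 2 and 3 follow by enlarging $C_0$. We write $\mathrm{poi}(x,\mu):=e^{-x}x^\mu/\mu!$.

## A Cell Counts and Profile Entropy

### A.1 Properties of Cell Counts

The functional $S^{(t)}$ does not decrease when entries are added, and it is subadditive under unions of families.

**Lemma 1.** *Let $t\ge1$.*

*(a) $\frac12S(x)\le S(tx)\le6S^{(t)}(x)\le6tS(x)$.*

*(b) $S^{(t)}(x)\le8\sqrt t\,S(tx)+t$.*

*(c) If $|\sqrt{x_i}-\sqrt{y_i}|\le\sqrt L$ for all $i$, then $S^{(t)}(y)\le CL\,(S^{(t)}(x)+t)$.*

*(d) For $z\ge1$, $S(x)\le4z+\#\{i:x_i>z\}$. Also, $\#\{i:x_i>S(x)^2\}\le S(x)$.*

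*Proof.* On the square-root scale, cells are unit intervals. After multiplication by $t$, cell $j$ meets at most $3\sqrt t$ cells, each of index at most $2\sqrt t\,j$. Its entries thus contribute at most $\min\{c_j(x),6tj\}$ to $S(tx)$. This gives the upper bounds in (a).

Conversely, cell $j'$ receives entries from at most two original cells $j$, and each satisfies $j'>\sqrt t(j-1)$. In particular $j'\ge j$. Select $\min\{c_j(x),j\}$ entries from each original cell. Cell $j'$ receives at most $2j'$ selected entries, so $S(tx)\ge S(x)/2$.

For (b), select $\min\{c_j(x),\lceil\sqrt t\,j\rceil\}$ entries from each cell $j\ge2$. Now $j'\ge\sqrt t\,j/2$, so cell $j'$ receives at most $8j'$ of them. Therefore
$$S^{(t)}(x)\le t+\sqrt t\sum_{j\ge2}\min\{c_j(x),\sqrt t\,j\}\le t+8\sqrt t\,S(tx).$$

For (c), the entries in cell $j$ of $x$ move into at most $C\sqrt L$ cells, of index at most $C\sqrt L\,j$. They contribute at most $\min\{c_j(x),CLtj\}$ to $S^{(t)}(y)$. The zero entries of $x$ contribute at most $CLt$.

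For (d), the cells $j\le\lceil\sqrt z\rceil$ contribute at most $4z$, and all entries of later cells exceed $z$. Finally, entries above $S(x)^2$ lie in cells $j>S(x)$. In such a cell $\min\{c_j,j\}<j$, so the minimum equals $c_j$. ∎

### A.2 Entropy and Dimension

We use the inequality
$$\mu\log(\mu/x)-\mu+x\ge(\sqrt\mu-\sqrt x)^2. \tag{1}$$
Together with the Chernoff bound, it shows that for a binomial or Poisson variable $N$ with mean $x$, each tail of $\sqrt N-\sqrt x$ beyond $s$ has probability at most $e^{-s^2}$.

In a sample of size $m\le n$, at most $m$ symbols have $mp_i\ge1$. Any other symbol appears at least $L$ times with probability at most $mp_i/L!$. Hence, with probability at least $1-3n^{-3}$,
$$|\sqrt{N_i}-\sqrt{mp_i}|\le\sqrt L\quad\text{for all }i. \tag{2}$$

The next lemma is a form of Theorems 1 and 8 of [HO20]. We give a short independent proof for fixed sample size.

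**Lemma 2.** *With $S=S_n(p)$, we have $S/(CL)\le h_n\le CL^2S$. With probability $1-O(1/n)$, also $S/(CL)\le\mathcal D_n\le CLS$.*

*Proof.* Cell $j$ contains $2j-1$ integers. So on the event (2) with $m=n$, Lemma 1(c) gives $\mathcal D_n\le2S(N)\le CLS$. A profile is specified by its dimension and by $\mathcal D_n$ pairs in $\{1,\dots,n\}^2$. Thus $H(\Phi^n)\le(1+2\,\mathbb E\mathcal D_n)\log n\le CL^2S$.

For the lower bounds, put $\lambda_i=np_i$ and fix a small absolute constant $\epsilon>0$. Form a set $A$ by taking $\min\{c_j(\lambda),\lfloor\epsilon j\rfloor\}$ symbols from each cell $j$. Then $|A|\ge\epsilon S/2-1/\epsilon$.

By (1) and Stirling's formula, $\mathrm{poi}(\lambda,\mu)\le(1+\mu)^{-1/2}e^{-s^2}$, where $s=\sqrt\lambda-\sqrt\mu$. If $\lambda$ lies in cell $j$, it follows that $j\,\mathrm{poi}(\lambda,\mu)\le(2+|s|)e^{-s^2}$. Summing over cells, for small enough $\epsilon$,
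$$\sum_{i\in A}\mathrm{poi}(\lambda_i,\mu)\le C\epsilon\le1/e\qquad\text{for all }\mu\ge0 .$$

Now take independent multiplicities $N_i\sim\mathrm{Poi}(\lambda_i)$, and condition on those outside $A$. Prescribing the profile then prescribes the multiset $(N_i)_{i\in A}$, including its zeros. All these multiplicities must therefore lie in a fixed set $T$ with $|T|\le|A|$. By the AM–GM inequality, this has probability
$$\prod_{i\in A}\Pr(N_i\in T)\le\Big(\frac1{|A|}\sum_{\mu\in T}\sum_{i\in A}\mathrm{poi}(\lambda_i,\mu)\Big)^{|A|}\le e^{-|A|}.$$
The Poisson sample has size exactly $n$ with probability at least $1/(3\sqrt n)$. So every value of $\Phi^n$ has probability at most $3\sqrt n\,e^{-|A|}$.

This gives $H(\Phi^n)\ge|A|-\log(3\sqrt n)$. It also gives $\Pr(\mathcal D_n\le d)\le(n+1)^{2d}\cdot3\sqrt n\,e^{-|A|}$. Both lower bounds follow when $S$ exceeds a large constant multiple of $L$. Otherwise they follow from $h_n,\mathcal D_n\ge1$. ∎

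### A.3 Proof of Theorem 1

The inequalities are Lemma 1(a) with $x=mp$, and Lemma 1(d) with $x=np$ and $z=\sqrt n$.

For the example, take probabilities $1/n,\dots,b/n$ and give the remaining mass to one more symbol. Cell $j$ contains $2j-1$ integers, so $S_n\ge b/2$. Lemma 1(d) with $z=b/t$ gives $S_m\le4b/t+1\le5b/t$. ∎

## B Analysis of the Forecast

The function $B$ is nondecreasing. For $\kappa\ge1$ and $r\ge1$,
$$B(\kappa a)\le\kappa^2B(a),\qquad B_r(a)\ge\min\{k,\sqrt n,a^2\}. \tag{3}$$
The second inequality holds because $(na^{2r-2})^{1/(r+1)}$ is a weighted geometric mean of $\sqrt n$ and $a^2$, while $(ka^{2r})^{1/(r+1)}$ is one of $k$ and $a^2$.

Write $x=mp$, $S=S_n(p)=S(tx)$, and $f_r=\mathbb EF_r$. Multinomial counts are negatively associated, so sums of increasing indicators of distinct counts obey the usual Chernoff bounds [DR98]. Hence, with probability at least $1-1/n$, both (2) and
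$$f_r/2-CL\le F_r\le2f_r+CL\qquad(1\le r\le L) \tag{4}$$
hold. On this event we prove
$$S\le CL^2U\qquad\text{and}\qquad U\le CL\,B(S).$$
By Lemma 2 and (3), these imply Theorem 2.

### B.1 Validity

We have $S\le k$ and $S\le5\sqrt n$. By Lemma 1(a,c), also $S\le6S^{(t)}(x)\le CL\,U_\infty$.

Fix $r\le\min\{L,m\}$. We claim that
$$\Pr(N_i\ge r)\ge\tfrac12\min\{1,(x_i/(4r))^r\}.$$
If $x_i\ge2r$, Chebyshev's inequality gives $\Pr(N_i<r)\le x_i/(x_i/2+1)^2\le1/2$. If $x_i<2r$, take $r$ disjoint groups of $\lfloor m/r\rfloor\ge m/(2r)$ draws. Each contains symbol $i$ with probability at least $1-e^{-x_i/(2r)}\ge x_i/(4r)$, independently of the others. This proves the claim.

Put $y=((1+f_r)/t)^{1/(r+1)}$, so that $ty\ge1$. By the claim, the number of symbols with $x_i>4ry$ is at most
$$2f_r\max\{1,y^{-r}\}\le2f_r+2ty .$$
Lemma 1(d), applied to $tx$ with $z=4rty$, gives $S\le(16r+2)ty+2f_r$. By (4), $1+f_r\le CL(1+F_r)$, and therefore $S\le CL^2U_r$.

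### B.2 Accuracy

By Lemma 1(b,c), $U_\infty\le CL(t+S\sqrt t)$. Thus
$$U\le CL\min\{k,\sqrt n,\max\{t,S\sqrt t\}\}. \tag{5}$$
It remains to show that $U\le CL\,B_r(S)$ for every $r\ge1$.

If $S>\sqrt t$, this follows from (3) and (5). So suppose $S\le\sqrt t$. Then (5) gives $U\le CLt$, which settles every $r$ with $B_r(S)\ge t/e$. That includes all $r>L$, since $B_r(S)\ge t^{r/(r+1)}$. If $m<r\le L$, then $r\ge2$ and $t\ge n/L$, so $B_r(S)\ge t^{2/3}\ge\sqrt n\ge U$.

We are left with $r\le\min\{L,m\}$ and $B_r(S)<t$. By Lemma 1(d), at most $S$ symbols have $x_i>S^2/t$. The remaining $x_i$ sum to at most $\min\{m,kS^2/t\}$. Since $\Pr(N_i\ge r)\le x_i^r$,
$$f_r\le S+\min\{m,kS^2/t\}\,(S^2/t)^{r-1}\le2B_r(S)^{r+1}/t^r .$$
The last expression is at least $1$, so (4) gives
$$1+F_r\le CL\,B_r(S)^{r+1}/t^r\le CL\,B_r(S).$$
Both terms of $U_r$ are therefore at most $CL\,B_r(S)$. ∎

## C The Lower Bound

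The function $B$ is the same for all $k\ge n$. By restricting the alphabet, we may assume $k\le n$.

### C.1 Reduction to Intensity Measures

For a finite measure $\nu$ on $(0,\infty)$, a Poisson process with intensity $\nu$ is a random finite multiset. Atoms of $\nu$ produce repeated points.

**Lemma 3.** *Let $\Xi_0,\Xi_1$ be Poisson processes with intensities $\nu_0,\nu_1$. Suppose that:*

*(i) each $\nu_e$ has total mass at most $k/100$, and $\int x\,d\nu_e\le m$;*

*(ii) $\sum_{\mu\ge1}\big|\int\mathrm{poi}(x,\mu)\,d(\nu_1-\nu_0)\big|\le0.01$;*

*(iii) each of the events $S(t\Xi_0)\le a'$ and $S(t\Xi_1)\ge b'$ has probability at least $0.99$.*

*Then no test with $m$ draws distinguishes $S_n\le2(a'+1)$ from $S_n\ge b'/700$.*

*Proof.* Adjoin the point $16m$ to $\Xi_e$. Call the resulting family $x$ and its sum $Z$. By Markov's inequality, with probability at least $0.98$, the family has at most $k$ points and $16m\le Z\le116m$. In that case $p=x/Z$ is a distribution on at most $k$ symbols, and $tx=(Z/m)\,np$. Lemma 1(a) gives
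$$S(t\Xi_e)/696\le S_n(p)\le2\,(S(t\Xi_e)+1).$$
By (iii), $p$ satisfies hypothesis $e$ with probability at least $0.97$.

Give each point $x_i$ an independent count $N_i\sim\mathrm{Poi}(x_i)$. By the marking theorem, the numbers of points of $\Xi_e$ with counts $\mu=1,2,\dots$ are independent Poisson variables with means $\int\mathrm{poi}(x,\mu)\,d\nu_e$. The total variation between two Poisson laws is at most the difference of their means. The adjoined point has the same count law in both cases. So by (ii), the two laws of the multiset of nonzero counts are within total variation $0.01$.

Suppose a test exists. Given that multiset, assign distinct uniformly random labels to its elements, arrange the occurrences in random order, and run the test on the first $m$. If there are too few labels or occurrences, answer arbitrarily. The total count is below $m$ with probability at most $e^{-9m}$. Conditional on a family $x$ with at most $k$ points and on having enough occurrences, the test receives $m$ i.i.d. draws from a uniformly random relabeling of $p$.

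The resulting procedure errs with probability at most $1/3+0.03+e^{-9}<0.37$ under each $e$. But its two error probabilities must sum to at least $0.99$, a contradiction. ∎

### C.2 The Hidden Component

Fix $a\ge1$ and put
$$B=B(a),\qquad b=B/L^3,\qquad\xi=b/t .$$
If $b$ is below a large absolute constant, then $B/\Lambda\le1$. A point mass then satisfies both hypotheses of Theorem 3, and there is nothing to prove. So assume that $b$ is large.

Let $\sigma$ be the measure $t\,dx$ on $(0,\xi]$. Its total mass is $b\le k/L^3$, and its first moment is $b^2/(2t)\le m/L^6$.

Suppose $\nu_1\ge\sigma$. Then $t\Xi_1$ contains a unit-rate Poisson process on $(0,b]$. With probability at least $0.99$, this process occupies at least $b/2$ of the intervals $(i-1,i]$. Cell $j$ consists of $2j-1$ such intervals, so $S(t\Xi_1)\ge b/4$.

We will construct $\nu_0$ and $\nu_1\ge\sigma$ that satisfy (i) and (ii), and for which
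$$\Pr\big(S(t\Xi_0)\le CLa\big)\ge0.99. \tag{6}$$
Lemma 3 then excludes a test between $S_n\le CLa$ and $S_n\ge B/(CL^3)$. By Lemma 2, this proves Theorem 3.

### C.3 Case $b\le a^2$: Merging Nearby Probabilities

In this case $b\le a\sqrt t$. Indeed, this follows from $b\le a^2$ when $a\le\sqrt t$, and from the definition of $B$ otherwise.

Take $\nu_1=\sigma$. To obtain $\nu_0$, replace the restriction of $\sigma$ to each cell by its $L$-point Gauss quadrature. This is a positive measure on the same interval, with the same moments of orders $0,\dots,2L-1$. In particular, (i) holds.

For (ii), we use a standard chi-square identity; see [WY20]. Let $\eta$ be the restriction of $\nu_1-\nu_0$ to cell $j$, let $\|\eta\|$ be its total variation norm, and put $z=j^2$. Then
$$\sum_{\mu\ge0}\frac{\big(\int\mathrm{poi}(x,\mu)\,d\eta\big)^2}{\mathrm{poi}(z,\mu)}=\iint e^{(x-z)(y-z)/z}\,d\eta(x)\,d\eta(y)=\sum_{s\ge2L}\frac{\big(\int(x-z)^s\,d\eta\big)^2}{z^s\,s!}.$$
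On the cell, $(x-z)^2/z\le4$. So the right side is at most $\|\eta\|^2\sum_{s\ge2L}4^s/s!\le\|\eta\|^2e^{-2L}$. Applying Cauchy–Schwarz and summing over cells bounds the sum in (ii) by $2be^{-L}\le0.01$.

The family $t\Xi_0$ has at most $L\lceil\sqrt{b/t}\rceil$ distinct values, all at most $b$. All copies of one such value together contribute at most $\lceil\sqrt b\rceil$ to $S$. Hence
$$S(t\Xi_0)\le2L\big(\sqrt b+b/\sqrt t\big)\le4La,$$
which proves (6).

### C.4 Case $b>a^2$: Interpolation at Two Scales

Here $a<\sqrt t$, since otherwise $B\le a\sqrt t\le a^2$. Thus $B\le t$, and
$$u:=a^2/t<\xi\le L^{-3}.$$

**The critical order.** Put $n'=\min\{n,ka^2\}$. Let $R$ be the largest integer $r\ge0$ with $B^{r+1}\le n'a^{2r-2}$. The value $r=0$ qualifies, because $Ba^2\le\min\{B^2,ka^2\}\le n'$. Since $B/a^2>L^3$, the maximum exists and $R\le L$. Maximality of $R$ and the inequality $B\le B_{R+1}(a)$ give
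$$B^{R+1}\le n'a^{2R-2},\qquad B^{R+2}\le a\,t^{R+1}. \tag{7}$$

**The measures.** Take *low nodes* $u_i=iu/R$ for $1\le i\le R$, of which there are none if $R=0$. Take *high nodes* $v_j=j^2/L^2$ for $1\le j\le L$. Let $\ell_z$ be the Lagrange basis polynomial of node $z$ with respect to all $R+L$ nodes. Define
$$w_z=\frac{e^z}{z}\int xe^{-x}\ell_z(x)\,d\sigma(x),$$
and, in terms of positive and negative parts,
$$\nu_0=\sum_zw_z^+\delta_z,\qquad\nu_1=\sigma+\sum_zw_z^-\delta_z .$$
Lagrange interpolation reproduces $x^{\mu-1}$ for $1\le\mu\le R+L$. Therefore
$$\int\mathrm{poi}(x,\mu)\,d(\nu_1-\nu_0)=0\qquad(1\le\mu\le R+L). \tag{8}$$
All nodes are at most $1$, so
$$z|w_z|\le\frac{eB^2}{2tL^6}\max_{0<x\le\xi}|\ell_z(x)|. \tag{9}$$

**Low nodes.** Let $0<x\le\xi$. In $|\ell_{u_i}(x)|$, the factors from the other low nodes multiply to at most
$$(R\xi/u)^{R-1}\le(B/a^2)^{R-1}.$$
Since $|x-v_j|\le v_j$ and $u_i/v_j\le1/(Lj^2)$, the factors from the high nodes multiply to at most $\prod_j(1-1/(Lj^2))^{-1}\le2$. By (9) and the first inequality in (7),
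$$u_i|w_{u_i}|\le\frac{en'}{tL^6}\le\frac{em}{L^6}.$$
Using $u_i\ge a^2/(tL)$ and $n'\le ka^2$, we also get $|w_{u_i}|\le ek/L^5$.

**High nodes.** In $|\ell_{v_j}(x)|$, the factors from the low nodes multiply to at most $(2L^2\xi)^R\le(B/t)^R$. The factors from the other high nodes multiply to at most
$$\prod_{j'\ne j}\frac{j'^2}{|j'^2-j^2|}=\frac{2\,(L!)^2}{(L-j)!\,(L+j)!}\le2 .$$
By (9),
$$v_j|w_{v_j}|\le\frac{e}{L^6}\cdot\frac{B^{R+2}}{t^{R+1}}\le\frac{e\min\{m,a\}}{L^6}.$$
The bound by $m$ uses $B\le t$ and $B^2\le n$. The bound by $a$ is the second inequality in (7). Since $v_j\ge L^{-2}$, we conclude that $\sum_j|w_{v_j}|\le a$.

**Verification.** Each $\nu_e$ has total mass at most $b+ek/L^4+a$. This is at most $k/100$, because $a<b\le k/L^3$. Each has first moment at most $m/L^6+2em/L^5\le m$. So (i) holds.

Both measures are supported on $(0,1]$. Hence the $\mu$-th term in (ii) is at most $2m/\mu!$. By (8), the whole sum is at most $\sum_{\mu>L}2m/\mu!\le0.01$.

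Finally, the low nodes give at most $R$ distinct values in $t\Xi_0$, each at most $a^2$. They contribute at most $R\lceil a\rceil\le2La$ to $S(t\Xi_0)$. By Markov's inequality, the high nodes give at most $100a$ points with probability at least $0.99$. This proves (6) and completes the proof of Theorem 3. ∎

## D Testing and Ratio Error

### D.1 Proof of Theorem 4

Put $a=n^\alpha$, $b=n^\beta$, and $a'=a/\Lambda$. By Theorem 2, a test exists if $\Lambda^2B(a)<b$. By Theorem 3, none exists if $B(a')\ge\Lambda b$.

We exhibit $t_0$ such that the first condition holds at $t=t_0/\Lambda^5$ and the second at $t=t_0\Lambda^5$. It follows that $m^\star=\tilde\Theta(n/t_0)$. Rounding $m$ changes $t$ by a factor $1+o(1)$, which does not affect the comparisons below.

If $\beta<2\alpha$, take $t_0=(b/a)^2$. At the smaller value of $t$, we have $B(a)\le a\sqrt t=b/\Lambda^{5/2}$. At the larger value, (3) gives $B(a')\ge\min\{\sqrt n,a'^2,a'\sqrt t\}\ge\Lambda b$.

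If $\beta>2\alpha$, take $t_0=b(b/a)^{1/r}$. For an integer $s\ge1$, the inequality $b^{s+1}>na^{2s-2}$ is equivalent to $s-1>\theta$. Since $\theta$ is not an integer, it holds by a polynomial factor for $s=r$ and fails by a polynomial factor for $s<r$.

At the smaller value of $t$, this gives $B(a)\le B_r(a)\le b/\Lambda^3$.

At the larger value, it gives $B_s(a')\ge\Lambda b$ for $s<r$. For $s\ge r$, since $t\ge a'$,
$$B_s(a')\ge(a't^s)^{1/(s+1)}\ge(a't^r)^{1/(r+1)}\ge\Lambda b .$$
The other terms in $B(a')$ are at least $\min\{\sqrt n,t\}\ge\Lambda b$. ∎

### D.2 Proof of Theorem 5

By Theorem 2, $U/\sqrt G$ has ratio error at most $\Lambda\sqrt G$. Conversely, suppose a predictor has ratio error $\rho<\sqrt G/\Lambda$. Then some $a$ satisfies $\rho\Lambda a<B(a)/(\rho\Lambda)$. Thresholding the predictor at $\rho\Lambda a$ contradicts Theorem 3.

Now let $k\ge n$. For $r\ge2$, define
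$$b_r(a):=\min\big\{(na^{2r-4})^{1/r},\ (at^r)^{1/(r+1)}\big\},$$
so that
$$\frac{b_r(a)}a=\min\big\{(na^{r-4})^{1/r},\ (t/a)^{r/(r+1)}\big\}.$$
For $r\le4$, this ratio is maximized over $a\ge1$ at $a=1$. For $r\ge5$, the first term increases and the second decreases. The maximum is then at their crossing, or at $a=1$ if the crossing lies below $1$. Solving for the crossing shows that the maximum equals $G_r$.

*Proof that $G\le\sup_rG_r$.* Let $b=B(a)$. If $b\le a^2$, then $b/a\le\sqrt t\le G_2$. Otherwise, let $r$ be the least positive integer with $b^{r+1}>na^{2r-2}$. Since $b\le\sqrt n$, we have $r\ge2$. Minimality of $r$ and $b\le B_r(a)$ give $b\le b_r(a)$, so $b/a\le G_r$.

*Proof that $G\ge G_r$.* Let $b=b_r(a)$. If $b<a^2$, then $b/a\le a$. We may assume $b/a\ge1$, and then $b/a\le(t/a)^{r/(r+1)}\le t/a$. Hence $b/a\le\sqrt t\le B(1)\le G$.

If $b\ge a^2$, then $b^r\le na^{2r-4}$ implies $b^{s+1}\le na^{2s-2}$ for all $1\le s<r$. In particular, $b\le\sqrt n$. Also, $b^{r+1}\le at^r$ implies $b\le t$, and hence $b^{s+1}\le at^s$ for all $s\ge r$. Thus $b\le B(a)$, so $b/a\le G$. ∎

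**The phases.** For $n=m^{1+\tau}$, we have $\log_mG_r=\min\{r\tau/(r+1),\gamma_r\}$. Here $\gamma_r=(1+\tau)/r$ for $r\le4$, and
$$\gamma_r=\frac\tau2+\frac{r(1-3\tau/2)+2\tau}{2r^2-3r-4}\qquad(r\ge4).$$
The two terms of the minimum meet at $\tau_r$.

If $\tau\ge2/3$, then $\gamma_r\le\tau/2+1/12<\log_mG_2$ for all $r\ge4$, so only $G_2$ and $G_3$ matter. If $\tau\le2/3$, then $\gamma_r$ is strictly decreasing in $r\ge2$, while $r\tau/(r+1)$ is strictly increasing. It follows that $G=G_r$ near each $\tau_r$, which gives a corner for every $r$.

The equation $\gamma_{r+1}=r\tau/(r+1)$ has solutions $\tau=1,\ 1/2,\ 25/74$ for $r=2,3,4$. Together with $\tau_2,\dots,\tau_5=3,\ 4/5,\ 5/11,\ 6/19$, these give the table. Finally, $t^{r/(r+1)}\le G\le t$ whenever $\tau\le\tau_r$, which gives the limit as $\tau\to0$.
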